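\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\pre}{\operatorname{pred}}
\newcommand{\UEOPL}{\mathsf{UEOPL}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\setlist[enumerate]{label=(\roman*),leftmargin=2.4em}

\title{Hardness of exact Nash equilibria in two-action games on trees\\ via fine-scale memory and offset frames}
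\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graphical games in which every player has two actions and the interaction graph is a tree.
Exact Nash equilibria of such games can be computed in polynomial time on paths. Whether the same is
true on trees of bounded degree is a question going back to Kearns, Littman and Singh (2001). We
prove that the problem is hard for the class \(\UEOPL\), already on trees of maximum degree three.
A polynomial-time algorithm would therefore solve P-matrix linear complementarity problems and
simple stochastic games, and none exists under established cryptographic assumptions. The earlier
hardness theorem for trees, which concerns \(\PPAD\), uses twenty actions per player.

The proof adapts a method for the exact ReLU realization of refinement iterates. A residual passes
down a branch of the tree while a Horner state returns along it, and two offset frames make the
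resulting digit readouts reliable in every equilibrium. A memory coordinate then stores a vertex of
an implicitly given path at a coarse scale and its two neighbors at a fine scale.

We also show that exponentially accurate equilibria on these trees can be rounded to exact ones.
Hence the problem lies in \(\PPAD\), and the hardness persists for approximate equilibria when the
accuracy is given in binary.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Graphical games were introduced by Kearns, Littman and Singh \cite{KLS} as a game-theoretic
counterpart of graphical models. Since inference on a tree is tractable, the first algorithmic
question was whether equilibrium computation on a tree is tractable too. For two-action games on
trees of bounded degree, \cite{KLS} gives an approximation algorithm with running time polynomial in
\(1/\varepsilon\) and an exact algorithm with exponential running time. A polynomial-time exact
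algorithm was proposed in \cite{LKS}, but Elkind, Goldberg and Goldberg \cite{EGG} showed that its
output need not be an equilibrium.

The paper \cite{EGG} gives a polynomial-time algorithm for maximum degree two, an exponential lower
bound for a class of two-pass algorithms on trees, and a \(\PPAD\)-hardness theorem for graphs of
constant pathwidth that contain cycles. It leaves the following question open, as does the
survey \cite{Kearns}.
\begin{quote}
Can an exact Nash equilibrium of a two-action graphical game on a tree of bounded degree be computed
in polynomial time?
\end{quote}
The closest subsequent result known to us is due to Deligkas, Fearnley and Savani \cite{DFS}, who
prove \(\PPAD\)-hardness for polymatrix games on trees with twenty actions per player. Their players
hold several real numbers at once, some of which carry a feedback signal. A player with two actions
holds only one.

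We approach the question through a recent construction in neural-network approximation. Building on
\cite{refinable}, Bolorkhuu and Gantumur \cite{BG} realize affine refinement iterates exactly by
ReLU networks of fixed width; see \cite{BG2,GB} for extensions. They too must process many digits
through a bounded number of real coordinates, with no exceptional set of inputs. Three of their
devices are used here. A noninjective residual map is made invertible by recording the branch, and
the records are kept at separated scales of one coordinate. A backward Horner recursion is arranged
so that its branch selector is ambiguous only when its state is zero. Finally, two shifted grids,
called offset frames, ensure that one readout is always away from its discontinuities.

In a game, an ambiguous selector is an indifferent player, who may use any mixed strategy. The last
two devices make all these choices harmless, and they allow a subtree to evaluate an exponentially
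complicated function of one variable. Evaluation alone does not give hardness, since a sign change
of such a function can be found by bisection. We therefore also use subtrees with several
equilibria for the same input. In some of them a player's probability holds the name of a vertex
that is easy to verify but hard to find. The information attached to that vertex is stored at a
much finer scale, and a second player holding the same name cancels the coarse part so that the fine
part can be amplified.

\subsection{Main results}

The class \(\UEOPL\) of Fearnley, Gordon, Mehta and Savani \cite{FGMS} consists of the search
problems that reduce to finding the end of a unique, implicitly given path with an increasing
potential. Its definition is recalled in \S\ref{ss:ueopl}.

\begin{theorem}[Informal statement of the main result]
\label{thm:intro}
Computing an exact Nash equilibrium of a two-action graphical game on a tree of maximum degree three
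is \(\UEOPL\)-hard.
\end{theorem}

Both parameters are the smallest possible, in view of the algorithm of \cite{EGG} for degree two.
The class \(\UEOPL\) contains the P-matrix linear complementarity problem and simple stochastic
games \cite{FGMS}. Moreover, subexponentially secure indistinguishability obfuscation and one-way
permutations yield hard instances that consist of a single path \cite{BPR,HY}. Under these
assumptions the answer to the question above is negative.

We complement the theorem with a rounding procedure. It places the exact problem in \(\PPAD\), and it
shows that no algorithm for \(\varepsilon\)-well-supported equilibria on these trees runs in time
polynomial in the game size and \(\log(1/\varepsilon)\), unless all of \(\UEOPL\) is tractable. We do
not prove \(\PPAD\)-hardness, and our games are not polymatrix games.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} introduces gadgets and puts the complete problem for \(\UEOPL\) in a layered
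form. Section~\ref{sec:evaluation} constructs the residual staircase and proves the two-frame
evaluation theorem. Section~\ref{sec:memory} builds the memory gadget. In Section~\ref{sec:hardness},
four such gadgets are assembled into two planar sets that can meet only at a solution, which gives
the main theorem. Section~\ref{sec:rounding} treats approximate equilibria, and the last section
describes what remains open.

\section{Preliminaries and notation}
\label{sec:prelim}

We first describe the elementary operations on subtrees, and then the search problem from which the
reduction starts.

\subsection{Two-action games and gadgets}

In a two-action graphical game, each vertex \(v\) of a graph is a player with a rational payoff table
indexed by its own action and those of its neighbors. Let \(x_v\) be the probability of action~\(1\).
The \emph{gain} \(D_v\) is the expected payoff of action~\(1\) minus that of action~\(0\). It is a
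multiaffine function of the neighbors' probabilities and does not involve \(x_v\). Every such
function with rational coefficients arises from a payoff table.

We give each player a rational \emph{range} \([\alpha,\beta]\) and call \(\alpha+(\beta-\alpha)x_v\)
its \emph{value}. A player and its value are denoted by the same letter. Gains remain multiaffine in
the values, and the equilibrium condition is
\begin{equation}
\label{eq:nash}
D_v>0\ \Longrightarrow\ v=\beta,
\qquad
D_v<0\ \Longrightarrow\ v=\alpha .
\end{equation}

\begin{definition}[Gadget]
A \emph{gadget} is a rooted tree of players, each with at most two children, in which the gain of
the root may also depend on the value of an external parent. That value is the \emph{input}. A
\emph{state} consists of an input and values satisfying \eqref{eq:nash} for all players of the
gadget. The \emph{output} is a fixed affine function of the value of the root.
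\end{definition}

An input may admit many states, and all our assertions concern every state. In particular, two copies
of a gadget need not return the same output.

\begin{remark}
\label{rem:basic}
The following facts will be used without further comment.
\begin{enumerate}
\item Affine changes of the input or output of a gadget require no additional players.
\item A \emph{threshold player} has range \([0,1]\) and gain equal to its input. It returns \(0\) for
negative inputs and \(1\) for positive inputs.
\item Call a function \emph{formula-computable} if each bit of its value is given by a Boolean
formula in the bits of its argument, constructible in polynomial time. Addition, multiplication and
comparison of integers have this property \cite{Wegener}, and it is preserved by a bounded number of
compositions. Dyadic rationals are represented with a fixed denominator.
\end{enumerate}
\end{remark}

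Gadgets are combined by the following variant of the two-player arithmetic gadgets of
\cite{DGP,EGG}.

\begin{lemma}[Junction]
\label{lem:junction}
Consider two gadgets with outputs \(a,b\), biaffine functions \(P,Q\), an interval \([\alpha,\beta]\),
and a number \(R>0\). Adding two players gives a gadget with the following property. The two
subgadgets always receive a common input in \([\alpha-1,\beta+1]\). In every state with input
\(x\in[\alpha,\beta]\) for which \(Q(a,b)>0\) and \(|P(a,b)/Q(a,b)|<R\), this common input is \(x\) and
the output is \(P(a,b)/Q(a,b)\).
\end{lemma}

\begin{proof}
Take a root \(y\in[-R,R]\) with one child \(x'\in[\alpha-1,\beta+1]\), attach both gadgets to \(x'\),
and set
\[
D_y:=x-x',
\qquad
D_{x'}:=Q(a,b)\,y-P(a,b).
\]
If \(x'<x\), then \(y=R\), so \(D_{x'}>0\) and \(x'=\beta+1\), a contradiction. The case \(x'>x\) is
symmetric. Thus \(x'=x\) is interior to its range, and \(D_{x'}=0\).
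\end{proof}

When \(Q=1\), we choose \(R\) larger than \(|P|\) on the product of the two output ranges, and the
conclusion holds unconditionally. Hence any expression formed by biaffine operations from separate
copies of gadgets is again a gadget, in which all copies receive the same input. The bit length of
\(R\) is at most the sum of those of the operands and coefficients, plus a constant, so it remains
polynomial.

\subsection{The imported search problem and its layered form}
\label{ss:ueopl}

\begin{definition}[\textsc{UniqueEOPL}, \cite{FGMS}]
An instance consists of circuits \(S,P:\{0,1\}^n\to\{0,1\}^n\) and
\(V:\{0,1\}^n\to\{0,\ldots,2^m-1\}\) with \(P(0)=0\ne S(0)\) and \(V(0)=0\). A solution is any of the
following:
\begin{enumerate}[label=(U\arabic*),leftmargin=3em]
\item a point \(v\) with \(P(S(v))\ne v\);
\item a point \(v\) with \(S(v)\ne v\), \(P(S(v))=v\) and \(V(S(v))\le V(v)\);
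\item a point \(v\ne0\) with \(S(P(v))\ne v\);
\item distinct points \(v,v'\), neither fixed by \(S\), with \(V(v)=V(v')\) or \(V(v)<V(v')<V(S(v))\).
\end{enumerate}
The class \(\UEOPL\) consists of the search problems reducible to this one in polynomial time.
\end{definition}

\begin{definition}[Layered line]
A \emph{layered line} has names \(0,\ldots,N-1\), where \(N\) is a power of two, and sets \(A_i\) of
\emph{active} names for \(i\in\Z\), empty unless \(0\le i<L\). It also has maps \(\suc_i,\pre_i\) on
the names and a starting name \(u_0\in A_0\). The integers \(N,L\) are written in binary, and membership
in \(A_i\) and the two maps are given by Boolean formulas in the layer and the name. A \emph{defect}
is one of the following:
\begin{enumerate}[label=(\alph*)]
\item a name \(u\in A_i\) with \(\suc_i(u)\notin A_{i+1}\);
\item a name \(u\in A_i\), \(i\ge1\), with \(\pre_i(u)\notin A_{i-1}\);
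\item two distinct names in the same set \(A_i\).
\end{enumerate}
\end{definition}

\begin{lemma}[Layered form]
\label{lem:layered}
\textsc{UniqueEOPL} reduces in polynomial time to finding a defect of a layered line.
\end{lemma}

\begin{proof}
We first allow circuits in place of formulas. Set \(L:=2^m\) and
\[
A_i:=\{v:\ V(v)\le i<V(S(v))\}.
\]
Let \(\suc_i(v)\) be \(S(v)\) if \(i+1=V(S(v))\) and \(v\) otherwise. Let \(\pre_i(v)\) be \(P(v)\) if
\(i=V(v)\) and \(v\) otherwise. We may assume \(0\in A_0\), since otherwise \(0\) satisfies (U1) or (U2).

A defect (c) is a solution (U4). At a defect (a), the point \(v':=S(v)\ne v\) has
\(V(S(v'))\le V(v')\). If neither \(v\) nor \(v'\) satisfies (U1), then \(S(v')\ne v'\), so \(v'\)
satisfies (U2). At a defect (b), we have \(V(v)=i\ge1\) and hence \(v\ne0\). Put \(v':=P(v)\). Either
\(v\) satisfies (U3), or \(S(v')=v\ne v'\) and \(V(v')\ge i\), in which case \(v'\) satisfies (U2).

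To obtain formulas, we write and erase computation histories one gate at a time, as in reversible
simulation \cite{Bennett}. Take one circuit that computes membership, successor and predecessor from
\((i,v)\), and pad its number of gates \(g\) to a power of two. Let \(T_i(v)\in\{0,1\}^g\) list the gate
values in topological order, and let \(T_i^k(v)\) be its first \(k\) bits followed by zeros. For
\(0\le i<L\), the active names of the new layer \(2gi+k\) are
\[
\begin{aligned}
&\bigl(v,T_i(v),v',T_{i+1}^{k+1}(v')\bigr),
&&v\in A_i,\quad v'=\suc_i(v),
&&0\le k<g,\\
&\bigl(v,T_i^{2g-k}(v),v',T_{i+1}(v')\bigr),
&&v'\in A_{i+1},\quad v=\pre_{i+1}(v'),
&&g\le k<2g.
\end{aligned}
\]
For each \(k\), activity is a conjunction of local checks. Within either half of a block, the new
successor and predecessor append or erase one gate value. Between \(k=g-1\) and \(k=g\), they leave the
name unchanged. Between consecutive blocks, they keep the complete history, read the other vertex
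from it, and compute one gate value. All these operations are formula-computable.

A new active name is determined by its layer and an old active name, so a new defect (c) gives an old
one. New defects (a) and (b) occur only between \(k=g-1\) and \(k=g\). Suppose that \(v\in A_i\) and
\(v'=\suc_i(v)\), but \(v'\notin A_{i+1}\) or \(\pre_{i+1}(v')\ne v\). The first alternative is an old
defect (a). If it fails, the second gives an old defect (b) or (c). The backward step is symmetric.
\end{proof}

\section{Exact evaluation in two offset frames}
\label{sec:evaluation}

This section shows that a gadget of polynomial size can evaluate a formula-computable function on an
exponentially fine grid. Between grid points, its output stays between the two adjacent values.

\subsection{The residual staircase}

Define the set-valued floor function by
\[
\fl(\xi):=
\begin{cases}
\{0\}, & \xi<1,\\
[\xi-1,\xi], & \xi\in\{1,2,\ldots\},\\
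\{\lfloor\xi\rfloor\}, & \text{otherwise}.
\end{cases}
\]
Trees with exponentially many breakpoints already appear in \cite{EGG}. Here we need to control the
position of every step.

\begin{lemma}[Staircase]
\label{lem:staircase}
Given an integer \(m\) in binary and a bounded rational interval, one can construct in polynomial time
a gadget whose output lies in \(\fl(\xi)\) for every input \(\xi<m\) in that interval.
\end{lemma}

\begin{proof}
For \(m=3\), add the outputs of threshold players with inputs \(\xi-1\) and \(\xi-2\). We pass from
\(m\ge3\) to \(M:=2m-2\) by adding a bounded number of players. Since this doubles \(m-2\),
logarithmically many steps suffice.

Put \(x:=2\xi-M-1\), and choose \(\Sigma>1\) larger than \(|x|\) on the given interval. Take a root
\(y\), a child \(\sigma\) of \(y\), and a child \(b\) of \(\sigma\), with
\[
\begin{aligned}
y&\in[-1,M+1], & D_y&:=x-\sigma r,\\
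\sigma&\in[-\Sigma,1], & D_\sigma&:=y-Mb,\\
b&\in[0,1], & D_b&:=-1-\sigma.
\end{aligned}
\]
Here \(r\in2\fl(y/2)+1\) is supplied by the gadget for \(m\), attached as the second child of \(y\).
This is legitimate because \(y/2<m\). Thus \(r\ge1\), and for \(y\ge0\) the pair \((r,y)\) belongs to
\[
\Gamma:=\{(a,c):\ |a-c|\le1,\ \text{and \(a\) is an odd integer or \(c\) is an even integer}\}.
\]
Note that \(\Gamma=-\Gamma\). Let \(\sigma'\in[-1,1]\) be a further player with gain \(x\). Using one
junction, we return
\[
\nu:=(\sigma'y+M)/2.
\]

If \(\sigma=-\Sigma\), then \(D_y>0\), so \(y=M+1\) and \(D_\sigma>0\), a contradiction. Hence
\(y\ge Mb\ge0\), with \(y=Mb\) unless \(\sigma=1\). If \(y=M+1\), then \(\sigma=1\) and \(x\ge r=M+1\),
which is impossible for \(\xi<M\). Therefore \(y\) is interior, and \(x=\sigma r\).

If \(\sigma<-1\), then \(b=1\), \(y=M\) and \(x<-(M-1)\). Thus \(\xi<1\) and \(\nu=0\), as required. If
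\(\sigma=\pm1\), then \(\sigma'=\sigma\), so \((x,\sigma'y)=\pm(r,y)\in\Gamma\) and \(\nu\ge0\). If
\(|\sigma|<1\), then \(b=0\), \(y=0\) and \(r=1\), so \((x,\sigma'y)=(\sigma,0)\in\Gamma\) whatever the
value of \(\sigma'\). In the last two cases we have \(\nu\ge0\) and \(0\le\xi-\nu\le1\), and one of
\(\xi,\nu\) is an integer. This gives \(\nu\in\fl(\xi)\).
\end{proof}

In this recursion \(r\) is the folded residual, \(\sigma\) records the branch of the fold, and \(y\) is
the returning Horner state. As in \cite{BG}, the selector \(\sigma'\) is ambiguous only when it
multiplies zero.

\subsection{Windows and digit readouts}

For \(0<a<b\le1\), two staircases give a \emph{window}
\[
\chi_{a,b}(x)\in\fl(x+1-a)-\fl(x+1-b)
\]
on any prescribed bounded interval of inputs \(x\ge0\). The two terms jump at different points. Hence
the output always lies in \([0,1]\), equals \(1\) on \((a,b)+\Z\), and vanishes outside \([a,b]+\Z\).

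\begin{lemma}[Two-frame readout]
\label{lem:two-frame}
Let \(f:\{0,\ldots,m\}\to\{0,1\}\) be formula-computable. One can construct in polynomial time a
gadget with the following property for \(x\in[0,m]\). Its output lies in \([0,1]\), and if
\(f(\lfloor x\rfloor)=f(\lfloor x+\frac12\rfloor)\), the output is this common value.
\end{lemma}

\begin{proof}
For \(x\notin\Z\), the window \(\chi_{1/2,1}(2^{-j-1}x)\) returns bit \(j\) of \(\lfloor x\rfloor\). In a
formula for \(f\), replace each variable occurrence by a copy of this window, conjunction by
multiplication, and negation by \(a\mapsto1-a\). The resulting gadget \(F\) has output in \([0,1]\) and
returns \(f(\lfloor x\rfloor)\) for \(x\notin\Z\). With \(\chi:=\chi_{1/8,7/8}\), form
\[
1-\bigl(1-\chi(x)F(x)\bigr)\bigl(1-\chi(x+\tfrac12)F(x+\tfrac12)\bigr).
\]
Whenever one of these two windows is nonzero, the accompanying copy of \(F\) is exact. At least one of
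them equals \(1\). Both assertions follow.
\end{proof}

\subsection{The evaluation theorem}

\begin{theorem}[Evaluation on a dyadic grid]
\label{thm:evaluation}
Let \(\omega\) be a power of two, and let \(\varphi\) be a formula-computable function with dyadic
values on the points of \(\omega\Z\) in a bounded interval. One can construct in polynomial time a
gadget whose output, for every input in a grid cell \([k\omega,(k+1)\omega]\), lies between
\(\varphi(k\omega)\) and \(\varphi((k+1)\omega)\). At grid points the output equals \(\varphi\).
\end{theorem}

\begin{proof}
After affine changes, the grid is \(\{0,\ldots,m\}\) and the values are integers in \([0,2^q)\). Extend
\(\varphi\) by linear interpolation, and set \(\phi(k):=\lfloor\varphi(2^{-q}k)\rfloor\). This sequence
is formula-computable, and consecutive terms differ by at most one.

Let \(f_0(k),\ldots,f_{q-1}(k)\) be the reflected Gray code of \(\phi(k)\), least significant bit first.
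Apply Lemma~\ref{lem:two-frame} to each \(f_j\) at the input \(X:=2^qx\), and call the outputs \(g_j\).
Decode them by the Horner recursion
\[
U_0:=0,
\qquad
U_{j+1}:=(1-g_j)U_j+g_j(2^{j+1}-1-U_j).
\]
Each step is biaffine in \((g_j,U_j)\) and takes one junction. The codes of \(\phi(\lfloor X\rfloor)\)
and \(\phi(\lfloor X+\frac12\rfloor)\) differ in at most one position. All other \(g_j\) are exact, and
\(U_q\) is affine in the remaining one. Thus \(U_q\) lies between these two terms of \(\phi\). Both lie
between \(\varphi(\lfloor x\rfloor)\) and \(\varphi(\lceil x\rceil)\), which proves the theorem.
\end{proof}

In particular, evaluation is exact on every closed grid interval on which the function is constant.
For a function with Lipschitz constant \(\Lambda\), the error is at most \(\Lambda\omega\).

\section{Fine-scale memory}
\label{sec:memory}

We now construct a gadget that can hold an active name while its input, regarded as a time, runs
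through a period of length \(32\). Assume \(N\ge64\), by adding inactive names if necessary, and set
\begin{equation}
\label{eq:scales}
\delta:=\frac1{4N},
\qquad
\eta:=\delta^3,
\qquad
\kappa:=\delta^4,
\qquad
\omega:=\delta^{13},
\qquad
\pi(u):=\frac{u+1/2}{N}.
\end{equation}
Thus \(\delta\le2^{-8}\) and \(2\delta\le\pi(u)\le1-2\delta\). All evaluations below use the grid
\(\omega\Z\), and all gadgets are built for a prescribed bounded interval of inputs.

Throughout the section, fix sets of names \(B_j\) for \(j\in\Z\), a \emph{rest value}
\(w_0\in\{1,30\}\), and profiles \(\psi_{j,u}:\R\to\{1,10,30\}\) equal to \(w_0\) on \((-\infty,4]\).
These data are assumed to be formula-computable on the grid. We write the input as
\[
\theta=32j+s,
\qquad j\in\Z,\quad 0\le s<32.
\]

\subsection{Registers}

A register is specified by a time \(s_*\), a position map \(\pi_*\), and stored functions \(z_{j,u}\).
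We use the two choices
\begin{equation}
\label{eq:two-registers}
(s_*,\pi_*,z_{j,u})=(\tfrac94,\ \pi,\ \psi_{j,u}-w_0)
\qquad\text{and}\qquad
(s_*,\pi_*,z_{j,u})=(\tfrac52,\ 1-\pi,\ 0).
\end{equation}
A number \(r\) \emph{points at} the unique pair \((j,u)\) for which
\(r-j-\pi_*(u)\in[-2\delta,2\delta)\). For this pair, put \(\rho:=(r-j-\pi_*(u))/\kappa\) and define
\[
a(r):=32j+
\begin{cases}
\rho-\kappa z_{j,u}(\rho), & u\in B_j,\quad 0\le\rho\le32,\\
32, & u\in B_j,\quad 32<\rho<\delta/\kappa,\\
s_*, & \text{otherwise}.
\end{cases}
\]
The \emph{register} is a player \(r\) with gain \(\theta-a(r)\), where \(a(r)\) is evaluated by a child
gadget from Theorem~\ref{thm:evaluation}. Its range is \([-J,J]\), with the integer \(J\) so large that
\(a(-J)<\theta<a(J)\) for all prescribed inputs. Neither endpoint then satisfies \eqref{eq:nash}. In
every state, therefore, \(\theta\) lies between the values of \(a\) at the ends of a grid cell
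containing \(r\).

A \emph{selection} assigns a name \(u_j\in B_j\) to some of the indices \(j\). A state is
\emph{compatible} with it if, whenever a register points at \((j,u)\) with \(u\in B_j\), the name \(u_j\)
is defined and equals \(u\).

\begin{lemma}[Register states]
\label{lem:register}
Consider a compatible state with input \(32j+s\), where \(1\le s\le31\), and put \(\bar r:=r-j\). Then
\(-\omega\le\bar r\le1\). If \(u_j\) is undefined and \(s>s_*\), then \(\bar r\ge1-\omega\). If \(u_j\) is
defined and \(c:=\pi_*(u_j)\), the following hold.
\begin{enumerate}
\item The register is either \emph{low}, meaning \(\bar r\le c+32\kappa\), or \emph{high}, meaning
\(\bar r\ge c+\delta-\omega\). It is low if \(s<s_*\).
\item If \(s>s_*\) and the register is low, then it points at \((j,u_j)\) and
\begin{equation}
\label{eq:memory}
|\bar r-(c+\kappa s+\kappa^2\zeta)|\le\omega,
\end{equation}
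where \(\zeta\) lies between two values of \(z_{j,u_j}\) taken within distance \(\eta\) of \(s\).
\end{enumerate}
\end{lemma}

\begin{proof}
Since \(|z_{j,u}|\le29\), the values of \(a-32j'\) on \([j',j'+1)\) lie in \([-29\kappa,32+29\kappa]\), and
they equal \(s_*\) near both ends. The grid cell containing \(\bar r\) is therefore contained in
\([-\omega,1]\). Writing \(c':=\pi_*(u)\) for a name \(u\in B_j\), the possibilities are as follows:
\[
\begin{array}{l|l}
\text{cell} & \text{necessary condition}\\ \hline
{[-\omega,0]}\ \text{ or }\ [c'-\omega,c'] & s\le s_*\\
{[1-\omega,1]}\ \text{ or }\ [c'+\delta-\omega,c'+\delta] & s\ge s_*\\
\text{contained in }[c',c'+32\kappa] & \text{see below}\\
\text{contained in }[c'+32\kappa,c'+\delta-\omega] & s>31,\ \text{which is excluded}\\
\text{any other cell} & s=s_*.
\end{array}
\]
If the cell is one of those described using \(c'\), the register points at \((j,u)\), and compatibility
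gives \(u=u_j\). This proves everything except \eqref{eq:memory}.

In case (ii), the cell is contained in \([c,c+32\kappa]\). Let \(\rho_1\) and
\(\rho_2=\rho_1+\omega/\kappa\) correspond to its ends. Then \(s=\bar\rho-\kappa\zeta\), where
\((\bar\rho,\zeta)\) is a convex combination of the pairs \((\rho_k,z_{j,u_j}(\rho_k))\). Since
\(|\bar r-c-\kappa\bar\rho|\le\omega\), we obtain \eqref{eq:memory}. Finally,
\(|\rho_k-s|\le29\kappa+\omega/\kappa\le\eta\).
\end{proof}

\subsection{Amplification of the stored profile}

Formula \eqref{eq:memory} stores a name, a time and a profile value at three scales of one number.
Adding the two registers in \eqref{eq:two-registers} cancels the name. We amplify what remains, while
ensuring that the output avoids a small gap around \(w_0+\pi(u_j)\) as the amplification is switched on.

\begin{proposition}[Latch]
\label{prop:latch}
One can construct in polynomial time a gadget containing two registers, called a \emph{latch}, with
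the following properties. In every compatible state with input \(32j+s\), its output satisfies
\(w\ge\frac12\). Moreover:
\begin{enumerate}
\item If \(0\le s\le2\), then \(w=w_0\).
\item If \(2\le s\le3\), then \(w\ge w_0-\delta\). If also \(u_j\) is defined, then
\(|w-w_0-\pi(u_j)|\ge2\eta\).
\item If \(3\le s\le28\), then either \(w\ge\delta^{-6}\) or the latch is \emph{locked}. The latter means
that a register points at \((j,u_j)\) and
\[
\min_{|s'-s|\le\eta}\psi_{j,u_j}(s')-\eta
\ \le\ w\ \le\
\max_{|s'-s|\le\eta}\psi_{j,u_j}(s')+\eta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let \(r_1,r_2\) be the registers in \eqref{eq:two-registers}, and put \(\gamma:=\delta^2/8\). Define
\(\lambda(s)\) and \(K(s)\) by linear interpolation of the table
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccccccc}
s & 0 & 2 & \frac{17}8 & \frac{21}8 & \frac{11}4 & 3 & 28 & 29 & 32\\ \hline
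\lambda & 0 & 0 & 1 & 1 & 1 & 0 & 0 & 0 & 0\\
K & 0 & 0 & \delta/4 & \delta/4 & \kappa^{-2} & \kappa^{-2} & \kappa^{-2} & 0 & 0
\end{array}
\]
The latch is the expression
\[
w_0+(\lambda+K)(r_1-j)+K(r_2-j)-\bigl(\lambda\gamma+K(1+2\kappa s)\bigr),
\]
in which each register occurs once. Each occurrence of \(j\), the coefficients \(\lambda+K\) and \(K\),
and the last term are evaluated as functions of \(\theta\) by Theorem~\ref{thm:evaluation}.

For \(s\le2\) or \(s\ge29\), the two coefficients and the last term are exactly zero, so \(w=w_0\). For
\(2\le s\le29\), the evaluations of \(j\) are exact. The other three functions have Lipschitz constants at
most \(9\kappa^{-2}\), and \(27\kappa^{-2}\omega\le\kappa\). Hence
\begin{equation}
\label{eq:latch}
\bigl|w-w_0-\lambda(\bar r_1-\gamma)-Kd\bigr|\le\kappa,
\qquad
d:=\bar r_1+\bar r_2-1-2\kappa s.
\end{equation}
When \(u_j\) is defined, write \(c:=\pi(u_j)\). We shall use the inequalities
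\(\gamma-34\kappa\ge2\eta\) and \(\gamma/2-\kappa\ge2\eta\), which follow from \(\delta\le2^{-8}\).

Suppose first that \(2\le s\le\frac{21}8\). Since \(K\le\delta/4\) and \(d\ge-2\), we have
\(w\ge w_0-\delta\). Let \(u_j\) be defined. If both registers are low, then \(d\le64\kappa\) and
\(Kd\le\kappa\), so
\[
w-w_0-c\le-\gamma+34\kappa\le-2\eta.
\]
Otherwise \(s\ge\frac94\), so \(\lambda=1\) and \(K=\delta/4\). If \(r_1\) is high, then
\[
w-w_0-c\ge\delta-\omega-\gamma-\delta/2-\kappa\ge2\eta.
\]
If \(r_1\) is low and \(r_2\) is high, then \(s\ge\frac52\), and \eqref{eq:memory} applies to \(r_1\). It
gives \(\bar r_1\ge c\) and \(d\ge3\delta/4\), whence
\begin{equation}
\label{eq:above-gap}
w-w_0-c\ge-\gamma+\frac\delta4\cdot\frac{3\delta}4-\kappa=\frac\gamma2-\kappa\ge2\eta.
\end{equation}

Now suppose that \(\frac{21}8\le s\le29\), so that \(s>s_*\) for both registers. By
Lemma~\ref{lem:register}, there are two alternatives. Either \(u_j\) is defined and both registers are
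low, in which case \(|d-\kappa^2\zeta|\le2\omega\) with \(\zeta\) belonging to the first register, or
\(d\ge3\delta/4\).

In the first alternative, \(|Kd-K\kappa^2\zeta|\le\kappa\). For \(s\le3\) we have \(\zeta=0\), and
\eqref{eq:latch} gives \(-\delta\le w-w_0\le c-\gamma+34\kappa\). For \(s\ge3\) we have \(\lambda=0\), so
\(w\) is within \(2\kappa\) of \(w_0+K\kappa^2\zeta\). This number lies between \(w_0\) and
\(w_0+\zeta\ge1\), and it equals \(w_0+\zeta\) for \(s\le28\). Thus \(w\ge\frac12\), and the latch is locked
for \(3\le s\le28\).

In the second alternative, \(w\ge w_0-\delta\) throughout. If \(s\le\frac{11}4\) and \(u_j\) is defined,
then \(\lambda=1\), \(K\ge\delta/4\) and \(\bar r_1\ge c\), so \eqref{eq:above-gap} holds. If
\(\frac{11}4\le s\le28\), then \(Kd\ge\frac34\delta^{-7}\) and \(w\ge\delta^{-6}\). This proves all the
assertions.
\end{proof}

\section{The two tracks and the hardness theorem}
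\label{sec:hardness}

Fix a layered line and the scales \eqref{eq:scales}. We build a gadget \(G_0\) for the even layers and a
gadget \(G_1\) for the odd layers, called \emph{tracks}. An equilibrium will solve \(y\in G_0(x)\) and
\(x\in G_1(y)\).

In an empty layer, a track rises to a great height and later returns, and these excursions of the two
tracks avoid each other. An active name opens a gap in the rise and another in the return. It also
creates a low route with two vertical steps. These steps are aimed at the gaps of its predecessor and
successor in the other track, so a collision requires one of those gaps to be missing.

\subsection{Construction and shape of a track}

For a name \(u\) in layer \(i\), define
\[
p_{i,u}:=30+\pi(\pre_i(u)),
\qquad
q_{i,u}:=33+\pi(\suc_i(u)),
\qquad
\Psi_{i,u}(t):=
\begin{cases}
1, & t<p_{i,u},\\
10, & p_{i,u}\le t<q_{i,u},\\
30, & t\ge q_{i,u}.
\end{cases}
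\]
For \(b\in\{0,1\}\), we use the following local coordinates \((t,Y)\) for the input and output of \(G_b\):
\begin{equation}
\label{eq:local}
\text{input }\tau=16i+t,
\qquad
\text{output }16(i+1)+Y,
\qquad
i\equiv b\ (\mathrm{mod}\ 2),\quad 11\le t<43.
\end{equation}

The track contains two latches. The \emph{forward latch} has input \(\tau-16b-10\) and rest value \(1\).
Its period \(j\) carries the set \(A_i\) and the profiles \(\Psi_{i,u}(s+10)\), where \(i=b+2j\). The
\emph{backward latch} has input \(16b+38-\tau\) and rest value \(30\). Its period \(j\) carries \(A_i\) and
the profiles \(\Psi_{i,u}(38-s)\), where \(i=b-2j\). We identify each period with its layer. For
\(11\le t\le38\), both latches are in layer \(i\), at the respective times \(s=t-10\) and \(s=38-t\).

Let \(w^+,w^-\) be their outputs. Combine them by Lemma~\ref{lem:junction} into
\[
Z:=\frac{w^+w^-}{w^++w^-},
\]
taking \(R\) larger than the output ranges of the latches and building the latches for the enlarged
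input interval of that lemma. In a compatible state we have \(w^\pm\ge\frac12\), so the junction is
exact. The value \(Z\) increases with each argument, and
\begin{equation}
\label{eq:parallel}
\frac{w_{\min}}2\le Z\le w_{\min},
\qquad
Z\ge w_{\min}-\frac{w_{\min}^2}{w_{\max}},
\end{equation}
where \(w_{\min}\) and \(w_{\max}\) are the smaller and larger of \(w^\pm\).

The output of the track is \(\bigl(16(i+1)+e(t)\bigr)+\mu(t)Z\), where \(e\) and \(\mu\) interpolate linearly
the values
\[
\begin{array}{c|ccccc}
t & 11 & 12 & 36 & 37 & 43\\ \hline
e & -12 & 0 & 0 & 20 & 20\\
\mu & 0 & 1 & 1 & 0 & 0
\end{array}
\]
Both \(16(i+1)+e\) and \(\mu\) are continuous functions of \(\tau\), and we evaluate them by
Theorem~\ref{thm:evaluation}. In layer \(0\) we make one exception, which forces the track to start on
the low route. There we set \(\mu:=0\), with \(e:=10\) for \(t\le q_{0,u_0}\) and \(e:=20\) for
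\(t\ge q_{0,u_0}+\omega\).

Fix a selection \(u_i\in A_i\) that includes the starting name \(u_0\), and compatible states of both
tracks. Call layer \(i\) \emph{marked} if \(i=0\) or some register points at \((i,u_i)\). For a marked
layer, abbreviate \(p_{i,u_i},q_{i,u_i},\Psi_{i,u_i}\) to \(p_i,q_i,\Psi_i\).

\begin{lemma}[Shape of a track]
\label{lem:shape}
Suppose that \(i\ge1\), or that \(i=0\) and \(t\ge32\).
\begin{enumerate}
\item If \(11\le t\le13\), then \(Y\ge-12\), with equality at \(t=11\). If also \(u_i\) is defined, then
\(|Y-1-\pi(u_i)|>\eta\).
\item If \(13\le t\le35\), then either \(Y\ge43\), or layer \(i\) is marked and
\begin{equation}
\label{eq:low-route}
\tfrac12\bigl(\Psi_i(t-\eta)-\eta\bigr)\le Y\le\Psi_i(t+\eta)+\eta.
\end{equation}
\item If \(35\le t\le36\), then \(Y>13\). If also \(u_i\) is defined, then \(|Y-30-\pi(u_i)|>\eta\).
\item If \(36\le t<43\), then \(13<Y\le30+\eta\).
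\end{enumerate}
\end{lemma}

\begin{proof}
For layer \(0\), the assertions follow from the explicit definition and \(p_0<31\). Let \(i\ge1\), and
note that \(Y=Z\) for \(12\le t\le36\).

For \(11\le t\le12\), we have \(w^+=1\) and \(0<Z\le1\). Hence \(-12\le Y\le1\), with \(Y=-12\) at \(t=11\).
For \(12\le t\le13\), we have \(Y>0\). If the backward latch is locked, then
\(Y\le1+\eta<1+\pi(u_i)-\eta\). Otherwise \(w^-\ge\delta^{-6}\). By Proposition~\ref{prop:latch}(ii), the
value \(w^+\) is at distance at least \(2\eta\) from \(1+\pi(u_i)\) whenever \(u_i\) is defined. Monotonicity
of \(Z\), the bounds \eqref{eq:parallel}, and \(32^2\delta^6<\eta\) show that \(Z\) is at distance more than
\(\eta\) from that point. This proves (i).

In (ii), if neither latch is locked, then \(Y\ge\delta^{-6}/2\). Otherwise the layer is marked and
\(w_{\min}\) is the output of a locked latch. Since \(\Psi_i\) is nondecreasing, \eqref{eq:parallel} gives
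\eqref{eq:low-route}.

In (iii), both outputs are at least \(30-\delta\), so \(Y>13\). The gap follows as in (i), with the two
latches interchanged and the rest value \(1\) replaced by \(30\).

For \(36\le t\le37\), we have \(w^-=30\) and \(w^+\ge30-\eta\), so \(14\le Z\le30\). The value \(Y\) is within
\(50\omega\) of a convex combination of \(Z\) and \(20\). For \(t\ge37\), it equals \(20\). This proves (iv).
\end{proof}

\subsection{Separation of the tracks}

Call the selection \emph{closed} if, for every marked layer \(i\), the name \(u_{i+1}\) is defined and
equals \(\suc_i(u_i)\) and, when \(i\ge1\), the name \(u_{i-1}\) is defined and equals \(\pre_i(u_i)\).

\begin{lemma}[Separation]
\label{lem:separation}
Let \(x\ge32\) and \(y\ge27\). In states compatible with a closed selection, it is impossible that \(G_0\)
has input \(x\) and output \(y\) while \(G_1\) has input \(y\) and output \(x\).
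\end{lemma}

\begin{proof}
Suppose otherwise. The bounds on \(x,y\) ensure that Lemma~\ref{lem:shape} applies to both tracks. Their
layers have opposite parity. Denote them by \(i\) and \(i+1+2k\), with \(k\ge0\), and let \((t,Y)\) and
\((t',Y')\) be the respective local coordinates. By \eqref{eq:local}, we have \(Y'=t-32-32k\). Since
\(Y'\ge-12\) and \(t<43\), it follows that \(k=0\), and therefore
\[
Y=t'\in[11,43),
\qquad
Y'=t-32<11,
\qquad
t\ge20.
\]

Assume first that \(t'\le13\). Then \(11\le Y\le13\), so layer \(i\) is marked and satisfies
\eqref{eq:low-route}. The upper bound there forces \(t+\eta\ge q_i\), and the lower bound forces
\(t-\eta<q_i\). As the selection is closed, we obtain
\[
|Y'-1-\pi(u_{i+1})|=|t-q_i|\le\eta.
\]
This contradicts Lemma~\ref{lem:shape}(i) in layer \(i+1\).

Thus \(t'>13\). Since \(Y'<11\), layer \(i+1\) is marked and satisfies \eqref{eq:low-route}. If
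\(t'+\eta<p_{i+1}\), then \(Y'\le1+\eta\), so \(20\le t\le33+\eta\). As \(Y<43\), layer \(i\) is also marked and
satisfies \eqref{eq:low-route}, with \(t+\eta<q_i\). This gives \(Y\le10+\eta\), contrary to \(Y\ge11\).

It remains to consider \(t'+\eta\ge p_{i+1}\). Then \(30+\eta<Y<43\), which together with \(t\ge20\)
forces \(35\le t\le36\). Hence \(Y'\le4\), and the lower bound in \eqref{eq:low-route} gives
\(t'-\eta<p_{i+1}\). Using closedness again, we find
\[
|Y-30-\pi(u_i)|=|t'-p_{i+1}|\le\eta.
\]
This contradicts Lemma~\ref{lem:shape}(iii) in layer \(i\).
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Hardness on trees of degree three]
\label{thm:main}
From an instance of \textsc{UniqueEOPL} one can construct in polynomial time a two-action graphical
game on a tree of maximum degree three, together with eight distinguished players. From the
probabilities of these players in any Nash equilibrium, a solution of the instance can be computed in
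polynomial time.
\end{theorem}

\begin{proof}
Pass to a layered line by Lemma~\ref{lem:layered}, and choose an even integer \(I\) with \(L<I\le L+2\).
Take two adjacent players
\[
x\in[32,\ 16I+20],
\qquad
y\in[27,\ 16I+36].
\]
Attach \(G_0\) to \(x\) and \(G_1\) to \(y\). Denoting their outputs by \(g_0,g_1\), set
\[
D_x:=y-g_0,
\qquad
D_y:=x-g_1.
\]
The graph is a tree of maximum degree three. Apart from \(x,y\), it consists of eight registers and a
bounded number of junctions and evaluation gadgets. All evaluated functions are formula-computable,
and all scales have polynomial bit length. The construction therefore takes polynomial time. The
distinguished players are the registers.

Given an equilibrium, let \(\mathcal W_0\) consist of \((0,u_0)\) and the pairs \((i,u)\) with \(u\in A_i\) at
which a register points. Let \(\mathcal W\) be obtained from \(\mathcal W_0\) by adding the successor of each
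pair and, for \(i\ge1\), its predecessor. This set has at most \(27\) elements. Test \(\mathcal W_0\) for
defects (a) and (b), and \(\mathcal W\) for defects (c). We claim that a defect is found.

If not, all pairs in \(\mathcal W\) are active and lie in different layers. They form a closed selection
with which the states of both tracks are compatible. We check that \(x\) and \(y\) are interior. If
\(x=32\), then \(g_0=26<y\). If \(y=27\), then \(g_1=20<x\). In either case the player has positive gain at
the lower end of its range, contradicting \eqref{eq:nash}. The upper ends correspond to \(t=20\) in the
empty layers \(I\) and \(I+1\). By Lemma~\ref{lem:shape}(ii), the output there is at least \(16I+59\), so
the gain is negative, again contradicting \eqref{eq:nash}.

Consequently \(D_x=D_y=0\), that is, \(g_0=y\) and \(g_1=x\). Lemma~\ref{lem:separation} excludes this.
Thus the test finds a defect, and Lemma~\ref{lem:layered} converts it into a solution.
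\end{proof}

\section{Rounding and algorithmic consequences}
\label{sec:rounding}

We return to probabilities in \([0,1]\). A profile \(x\) is an \emph{\(\varepsilon\)-well-supported
equilibrium} if \(D_v(x)\le\varepsilon\) whenever \(x_v<1\) and \(D_v(x)\ge-\varepsilon\) whenever \(x_v>0\).
The next result follows the two-pass scheme of \cite{KLS}, but uses an approximate equilibrium to keep
only one interval at each vertex.

\begin{proposition}[Rounding on trees]
\label{prop:rounding}
There is a constant \(C\) with the following property. Given a two-action game of description length
\(\ell\) on a tree of maximum degree three, and a rational \(2^{-C\ell^2}\)-well-supported equilibrium, an
exact rational equilibrium can be computed in polynomial time.
\end{proposition}

\begin{proof}
Let \(x\) be the given profile and \(\varepsilon\) its accuracy. Root the tree at a leaf, and give the root a
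dummy parent with value \(0\), on which its gain does not depend. Put \(X_v:=\{x_v\}\) if \(x_v\in\{0,1\}\)
and \(X_v:=[0,1]\) otherwise. Any profile \(z\) with
\begin{equation}
\label{eq:support}
z_v\in X_v,
\qquad
D_v(z)\le0\ \text{ if }x_v<1,
\qquad
D_v(z)\ge0\ \text{ if }x_v>0
\end{equation}
is an exact equilibrium.

We define intervals \(I_v\subset X_v\) from the leaves upward. Let \(v\) have parent \(p\), and suppose that
the intervals of its children are known. On their product, the multiaffine function \(D_v(x_p,\cdot)\)
attains its minimum at a corner \(\alpha_v\) and its maximum at a corner \(\beta_v\). Let \(I_p\) consist of
those \(\xi\in X_p\) such that, for each child \(v\) of \(p\),
\begin{equation}
\label{eq:corners}
D_v(\xi,\alpha_v)\le0\ \text{ if }x_v<1,
\qquad
D_v(\xi,\beta_v)\ge0\ \text{ if }x_v>0.
\end{equation}
These inequalities are affine in \(\xi\). After denominators are cleared, the bit length of their
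coefficients exceeds the sum of those of the corner coordinates by at most a constant times the length of
the table of \(v\). Summing over subtrees, all coefficients and endpoints have \(O(\ell)\) bits.

Suppose that \(x_c\) is within \(\varepsilon'\) of \(I_c\) for every grandchild \(c\) of \(p\). Then \(x_p\) violates
\eqref{eq:corners} by at most \(2^{O(\ell)}(\varepsilon+\varepsilon')\). Nonzero coefficients and nonzero
differences of endpoints have absolute value at least \(2^{-O(\ell)}\). If
\(\varepsilon+\varepsilon'\le2^{-C'\ell}\) for a sufficiently large constant \(C'\), it follows that \(I_p\) is
nonempty and lies within \(2^{O(\ell)}(\varepsilon+\varepsilon')\) of \(x_p\). There are at most \(\ell\) levels,
so for large \(C\) all intervals are nonempty, including that of the dummy parent.

Choose the values of the dummy parent and the root to be endpoints of their intervals, and proceed
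downward. Given \(z_p\in I_p\) and a child \(v\) of \(p\), we choose the values of the children of \(v\). If only
one inequality is required at \(v\), take the corresponding corner. If both are required, move from
\(\alpha_v\) to \(\beta_v\) one coordinate at a time. By \eqref{eq:corners}, the gain vanishes on one of these
edges, at a point found from a linear equation. Bit lengths grow by \(O(\ell)\) per level, and the resulting
profile satisfies \eqref{eq:support}.
\end{proof}

\begin{corollary}[Exact and high-precision equilibria]
\label{cor:complexity}
For two-action graphical games on trees of maximum degree three, computing an exact rational equilibrium
is \(\UEOPL\)-hard and belongs to \(\PPAD\). The same holds for computing an \(\varepsilon\)-well-supported
equilibrium when \(\varepsilon\) is given in binary.
\end{corollary}

\begin{proof}
The approximate problem belongs to \(\PPAD\) for all graphical games of bounded degree \cite{DGP}. By
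Proposition~\ref{prop:rounding}, the exact problem reduces to it. The exact problem is \(\UEOPL\)-hard by
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}

Unless every problem in \(\UEOPL\) can be solved in polynomial time, exact equilibria of two-action games
on trees are tractable for maximum degree two and for no larger degree bound. The reduction has two
main parts. The residual staircase and the offset frames let a subtree evaluate a complicated function
correctly in all its equilibria. The memory gadget lets a subtree hold a hidden vertex and aim at the
positions of its neighbors.

Two questions remain. The first is whether the problem is \(\PPAD\)-complete. Our proof uses uniqueness
of the line in an essential way, because two registers cancel only when they hold the same name. The
second concerns two-action polymatrix games on trees, as asked in \cite{DFS}. Their gains are affine,
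whereas the staircase and the junctions used here multiply the values of two neighbors.

\begin{thebibliography}{99}

\bibitem{Bennett}
C.~H. Bennett, Logical reversibility of computation, \emph{IBM J. Res. Develop.} 17 (1973), 525--532.

\bibitem{BPR}
N.~Bitansky, O.~Paneth and A.~Rosen, On the cryptographic hardness of finding a Nash equilibrium,
\emph{Proc. FOCS}, 2015.

\bibitem{BG}
B.~Bolorkhuu and T.~Gantumur, Exact ReLU realization of affine one-dimensional refinement iterates via
residual memory and offset frames, arXiv:2607.20586, 2026.

\bibitem{BG2}
B.~Bolorkhuu and T.~Gantumur, Exact ReLU realization of binary affine refinement iterates via reflection
folding and cone switching, arXiv:2609.11962, 2026.

\bibitem{DGP}
C.~Daskalakis, P.~W. Goldberg and C.~H. Papadimitriou, The complexity of computing a Nash equilibrium,
\emph{SIAM J. Comput.} 39 (2009), 195--259.

\bibitem{refinable}
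I.~Daubechies, R.~DeVore, N.~Dym, S.~Faigenbaum-Golovin, S.~Z. Kovalsky, K.-C. Lin, J.~Park, G.~Petrova
and B.~Sober, Neural network approximation of refinable functions, arXiv:2107.13191, 2021.

\bibitem{DFS}
A.~Deligkas, J.~Fearnley and R.~Savani, Tree polymatrix games are PPAD-hard, \emph{Proc. ICALP}, 2020.

\bibitem{EGG}
E.~Elkind, L.~A. Goldberg and P.~W. Goldberg, Nash equilibria in graphical games on trees revisited,
\emph{Proc. ACM Conference on Electronic Commerce}, 2006.

\bibitem{FGMS}
J.~Fearnley, S.~Gordon, R.~Mehta and R.~Savani, Unique end of potential line,
\emph{J. Comput. System Sci.} 114 (2020), 1--35.

\bibitem{GB}
T.~Gantumur and B.~Bolorkhuu, Atlas selectors and residual memory for exact ReLU realization of lattice
refinement iterates, arXiv:2612.33135, 2026.

\bibitem{HY}
P.~Hub\'a\v{c}ek and E.~Yogev, Hardness of continuous local search: query complexity and cryptographic
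lower bounds, \emph{Proc. SODA}, 2017.

\bibitem{Kearns}
M.~Kearns, Graphical games, in \emph{Algorithmic Game Theory} (N.~Nisan, T.~Roughgarden, \'E.~Tardos and
V.~V. Vazirani, eds.), Cambridge University Press, 2007, Chapter~7.

\bibitem{KLS}
M.~Kearns, M.~L. Littman and S.~Singh, Graphical models for game theory, \emph{Proc. UAI}, 2001.

\bibitem{LKS}
M.~L. Littman, M.~Kearns and S.~Singh, An efficient, exact algorithm for solving tree-structured graphical
games, \emph{Advances in Neural Information Processing Systems} 14, 2001.

\bibitem{Wegener}
I.~Wegener, \emph{The Complexity of Boolean Functions}, Wiley--Teubner, 1987.

\end{thebibliography}

\end{document}
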